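# Completeness of Shifted Predictive Control Barrier Functions for Robustly Enforceable Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control barrier function (CBF) computed for a fixed constraint tolerates a time-varying offset. This paper shows that this mechanism also suffices for constraints that move and deform along unknown paths. We consider Lipschitz systems of dimension $n$ with compact input sets, and compact geodesic families of uniformly bounded Lipschitz constraints. Suppose that some causal controller enforces the family at a given rate of variation, with margin $\varepsilon$ and against disturbances of size $\varepsilon$. Then a maximum of finitely many shifted, time-invariant predictive CBFs certifies every smaller rate. Such a CBF also certifies a rate of order $\varepsilon^{n+1}$, or $\varepsilon^n$ if the system cannot stop, however slow a variation and however long a finite preview the original controller needed. This bound is optimal up to a constant for every $n\ge2$. For incrementally stabilizable systems we also bound the value of unlimited preview. If $O(\log(1/\varepsilon))$ independently varying constraints from the family can be met with full knowledge of the future and with state and input margins $\varepsilon$, then a CBF enforces one of them with no preview. The logarithm is necessary.

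## I. Introduction

A CBF reduces a state constraint to a pointwise condition on the input [3]. Under input constraints such a function is expensive to compute, so one would like to keep it when the constraint changes.

Wiltz and Dimarogonas [1], [2] achieve this for changes of level. Given a constraint $h(x)\ge0$, they maximize $\min_{t\le T}[h(x(t))-\gamma t]$ over trajectories that visit a known set from which a margin $h\ge\delta$ can be held. If $\gamma<\delta/T$ and the optimal value $H_T$ is sufficiently regular, then $H_T(x)+\lambda(t)$ is a CBF for $h(x)+\lambda(t)\ge0$ whenever $\lambda$ decreases slowly enough.

The general problem is to maintain $h(x,\theta(t))\ge0$, where $\theta$ moves through a known set at a bounded rate along an unknown path. It raises three questions. Can CBFs computed for frozen parameters do everything that a general controller can? How fast may the parameter move? How much would knowledge of its future help?

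### A. Related Work

Shifted barrier functions under input constraints are studied in [1], [2], [4], and unions of CBFs in [5], [6]. Sequential composition [7] and reference governors [8] pass the state between precomputed invariant sets.

Converse theorems for a fixed safe set are given in [9], [10]. By treating $\theta$ as a state and its velocity as a disturbance, one can apply Hamilton-Jacobi methods [11] or robust abstractions [12] at one fixed rate. The value of finite preview for discrete-time safety problems is studied in [13]. To our knowledge, earlier work gives neither completeness of shifted time-invariant CBFs, nor a rate bound that is uniform over constraint families, nor a comparison with unlimited preview for nonconvex constraints.

Our proofs borrow several ideas. Steering the state along with a virtual copy is the method of control with a guide of Krasovskii and Subbotin [14]. The term *haven* and the idea behind it come from graph searching [15]. Section V-B adapts linked sets in digraphs [16] and the separator recursion that relates pathwidth to treewidth [17], [18]. Lemma 10 is Parsons' argument for trees [19].

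### B. Contributions

All results concern Lipschitz dynamics with a compact input set and constraint families that satisfy Assumption 1.

- **Completeness.** Functions of the form $\max_j[b_j(x)+\lambda_j(t)]$, where each $b_j$ is a predictive CBF for one frozen constraint, reach the same supremal rate as arbitrary robust causal controllers (Theorems 2 and 3, Corollary 4). Neither controllability nor regularity of a value function is assumed.
- **A sharp rate bound.** Robust safety with margin $\varepsilon$, at any positive rate and with any finite preview, yields a CBF for every rate below $c\,\varepsilon^n(a+\varepsilon)$. Here $a$ measures the system's inability to stop, and $c$ depends on the constraints only through a set that contains them. The bound is optimal up to a constant for $n\ge2$ (Theorem 3, Proposition 7).
- **The value of unlimited preview.** For incrementally stabilizable systems, a test on frozen constraints suffices for a CBF to exist. It is passed whenever logarithmically many constraints from the family can be met at once, with unlimited preview and with state and input margins. The logarithm cannot be improved (Theorem 6, Proposition 8).

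### C. Outline

Sections II and III give definitions and the problem setting. Section IV presents the synthesis, and Section V proves the main results. Section VI comments on implementation. Section VII contains examples, including the two lower bounds, and Section VIII concludes.

### D. Notation

Sets are calligraphic and functions of time are bold. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dist}$ is the associated distance to a set. For $\mathcal U\subset\mathbb R^m$, the set $\mathcal U_\varepsilon$ consists of the points whose closed $\varepsilon$-ball lies in $\mathcal U$. State coordinates such as angles may be taken modulo a period, which does not affect the proofs.

## II. Preliminaries

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is compact and $f$ is continuous and $L$-Lipschitz in $x$, with $L>0$. Inputs are measurable, and $\varphi(t;x,\mathbf u)$ denotes the solution from $x$. The constraint is $h(x,\theta)\ge0$ with $\theta\in\Theta$. The following is assumed throughout.

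**Assumption 1.** The metric space $(\Theta,\rho)$ is compact, and any two of its points are joined by a path whose length is their distance. Moreover,
$$|h(x,\theta)-h(x',\theta')|\le\|x-x'\|+\rho(\theta,\theta'),$$
and all sets $\{x\mid h(x,\theta)\ge0\}$ lie in one compact set $\mathcal D$.

The unit Lipschitz constants are a normalization. Every compact convex subset of a normed space is an admissible $\Theta$, so the family may be infinite-dimensional. A *schedule of rate $\gamma$* is a $\gamma$-Lipschitz path $\boldsymbol\theta$ in $\Theta$.

Put $\tau:=1/(2L)$. Let $a\ge0$ be the infimum of the diameters of trajectories of duration $\tau$ in $\mathcal D$, with $a=0$ if there are none. For example, $a>0$ for a unicycle or bicycle with positive minimum speed.

### A. Control Barrier Functions in the Dini Sense

As in [1], we use the lower Dini derivative, here with respect to the state:
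$$dB(x,\theta;v):=\liminf_{\sigma\downarrow0}\frac{B(x+\sigma v,\theta)-B(x,\theta)}{\sigma}.$$

**Definition 1.** A Lipschitz function $B:\mathbb R^n\times\Theta\to\mathbb R$ is a *CBF with rate $\gamma>0$* if, for some $\mu>0$,

1. $B\le h-2\mu$;
2. $|B(x,\theta)-B(x,\theta')|\le\rho(\theta,\theta')$;
3. $\sup_{u\in\mathcal U}dB(x,\theta;f(x,u))\ge\gamma$ whenever $|B(x,\theta)|\le\mu$.

Its safe set is $\mathcal C:=\{(x,\theta)\mid B(x,\theta)\ge0\}$.

Along a schedule of rate $\gamma'<\gamma$, the function $(t,x)\mapsto B(x,\boldsymbol\theta(t))$ has best Dini derivative at least $\gamma-\gamma'$ where $|B|\le\mu$. Its Dini derivatives are bounded on the compact set where $B\ge\mu$. It therefore satisfies the usual CBF inequality on $\{B\ge-\mu\}$, with a piecewise linear extended class $\mathcal K$ function that is the same for all such schedules.

### B. Robust Safety and Preview

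Let the state obey $\dot x=f(x,u)+w$ with a measurable disturbance $\mathbf w$. A *controller with preview $P\in[0,\infty)$* is any map $(\boldsymbol\theta,\mathbf w)\mapsto\mathbf u$ such that $\mathbf u$ on $[0,t]$ depends only on $\mathbf w$ on $[0,t]$ and on $\boldsymbol\theta$ on $[0,t+P]$.

**Definition 2.** A pair $(x_0,\theta_0)$ is *$\varepsilon$-safe at rate $\gamma$ with preview $P$* if some such controller, started at $x_0$, keeps $h(\mathbf x(t),\boldsymbol\theta(t))\ge\varepsilon$ for all $t\ge0$. This must hold for all schedules of rate $\gamma$ starting at $\theta_0$ and all disturbances bounded by $\varepsilon$.

Robustness of this kind is necessary for a CBF to exist.

**Proposition 1.** Let $B$ be a CBF with rate $\gamma$, and let $0<\gamma'<\gamma$. For some $\varepsilon>0$, every pair in $\mathcal C$ is $\varepsilon$-safe at rate $\gamma'$ without preview.

*Proof.* For each $(x,\theta)\in\mathcal C$ there are a constant input $u$ and a time $\sigma>0$ such that
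$$B(\varphi(t;x,u),\theta)-\gamma't$$
exceeds $-\mu$ on $[0,\sigma]$ and is positive at $t=\sigma$. If $B(x,\theta)>0$, this follows from continuity. If $B(x,\theta)=0$, it follows from condition 3, since $B$ is Lipschitz and $\varphi(t;x,u)=x+tf(x,u)+o(t)$.

By Grönwall's inequality, both strict inequalities persist for nearby initial pairs and small disturbances. Cover the compact set $\mathcal C$ by finitely many such neighborhoods, and take a common disturbance bound $\varepsilon\le\mu$.

At each update, select the first neighborhood that contains the current pair, and hold its input $u$ for its time $\sigma$. By condition 2, the pair is in $\mathcal C$ at the next update. In between, $h\ge B+2\mu\ge\varepsilon$. ∎

## III. Problem Setting

Solving each frozen problem separately is not enough.

**Example 1.** Let $\dot x=u$ with $|u|\le1$, and let $h(x,\theta)=\min\{1-|x|,\,|x-\theta|-\frac14\}$ with $\theta\in[-1,1]$. Every frozen constraint can be held robustly. Yet a sweep of $\theta$ from $-1$ to $1$ causes a violation, however slow it is.

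### A. Terminal Sets

We replace the single terminal set of [1] by one terminal set for each parameter, chosen consistently.

**Definition 3.** Let $\delta,T>0$. A family of nonempty sets $(\mathcal F_\theta)_{\theta\in\Theta}$ is a *$(\delta,T)$-haven* if there is $r>0$ with the following property. Whenever $\rho(\theta,\theta')\le\delta$ and $\operatorname{dist}(x,\mathcal F_\theta)<r$, some trajectory of (1) leads from $x$ into $\mathcal F_{\theta'}$ in time at most $T$ and satisfies $h(\cdot,\theta')\ge\delta$ throughout.

This involves only frozen constraints and open-loop trajectories over a finite horizon.

### B. Assumption on Stabilizability

The next assumption is a form of incremental stabilizability, as used in predictive control [20]. Theorems 2 and 3 do not need it.

**Assumption 2.** There are $\kappa\ge1$ and $\bar\tau,\bar\eta>0$ such that the following holds for every $\eta\in(0,\bar\eta]$. Let $\mathbf y$ be a trajectory of duration $\bar\tau$ in $\mathcal D$ with inputs in $\mathcal U_{\kappa\eta}$, and let $\|x-\mathbf y(0)\|\le\eta$. Then some trajectory from $x$ stays within $\kappa\eta$ of $\mathbf y$ and is within $\eta/2$ of $\mathbf y(\bar\tau)$ at time $\bar\tau$.

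**Example 2.** Stabilizable linear systems satisfy Assumption 2. So does the unicycle with speed $v\ge v_{\min}>0$ and turning rate $\omega$. Let $e_1,e_2,e_3$ be its longitudinal, lateral and heading errors in the reference frame, and apply the corrections
$$\Delta v=-e_1,\qquad \Delta\omega=\omega e_1-(v+1)(e_2+e_3).$$
Then $\frac12[e_1^2+e_2^2+(e_2+e_3)^2]$ has derivative $-e_1^2-ve_2^2-(e_2+e_3)^2+O(\|e\|^3)$.

### C. Objective

We construct a CBF from a haven. We then determine when a haven exists and how short its horizon can be.

## IV. Predictive CBF Synthesis

### A. Synthesis Approach

Let a $(\delta,T)$-haven with radius $r$ be given. Choose
$$0<\gamma<\frac\delta T,\qquad \mu:=\frac{\delta-\gamma T}{6},\qquad K:=\max\Big\{1,\frac\delta r\Big\}. \tag{2}$$
Choose *anchors* $\theta_1,\dots,\theta_N$ such that every parameter is within $\mu$ of one of them. Let $\mathbf U_J$ be the set of piecewise constant inputs on $[0,T]$ with at most $J$ pieces. Writing $\mathbf x(t)=\varphi(t;x,\mathbf u)$, define
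$$
\begin{aligned}
b_j(x):=-2\mu+\max_{\substack{\mathbf u\in\mathbf U_J\\ \vartheta\in[0,T]}}\min\Big\{&\min_{t\in[0,\vartheta]}\big[h(\mathbf x(t),\theta_j)-\gamma t\big],\\
&\ \delta-\gamma\vartheta-K\operatorname{dist}(\mathbf x(\vartheta),\mathcal F_{\theta_j})\Big\}
\end{aligned} \tag{3}
$$
and
$$B(x,\theta):=\max_{j}\big[b_j(x)-\rho(\theta,\theta_j)\big]. \tag{4}$$

The first entry in (3) is the objective of [1]. The second replaces the terminal constraint by a penalty. The functions $b_j$ are time-invariant, and a schedule enters (4) only through the shifts $\lambda_j(t)=-\rho(\boldsymbol\theta(t),\theta_j)$.

Following a plan gains value at rate $\gamma$, which pays for the motion of the parameter. Before the plan ends, the haven supplies a better one at an anchor close to the current parameter.

**Theorem 2.** Let a $(\delta,T)$-haven be given and let (2) hold. For all sufficiently large $J$, the function (4) is a CBF with rate $\gamma$, and $B(x,\theta)>0$ whenever $x\in\mathcal F_\theta$.

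*Proof.* *Step 1: regularity.* The objective in (3) is continuous in $\vartheta$, the switching times and the input values. These range over a compact set, so the maximum is attained. For each plan the objective is $Ke^{LT}$-Lipschitz in $x$. Hence $B$ is Lipschitz, and condition 2 of Definition 1 follows from (4). Taking $t=0$ gives $b_j\le h(\cdot,\theta_j)-2\mu$, which implies condition 1.

*Step 2: change of anchor.* We claim that
$$\operatorname{dist}(x,\mathcal F_{\bar\theta})<r,\quad \rho(\bar\theta,\theta)\le\delta-\mu\quad\Longrightarrow\quad B(x,\theta)\ge2\mu. \tag{5}$$
Take an anchor $\theta_k$ within $\mu$ of $\theta$. Since $\rho(\bar\theta,\theta_k)\le\delta$, the haven provides a trajectory from $x$ into $\mathcal F_{\theta_k}$ with $h(\cdot,\theta_k)\ge\delta$. In particular, $x\in\mathcal D$.

By Lemma 9 in the Appendix, for all large $J$ every such trajectory is reproduced within $\mu/K$ by an input in $\mathbf U_J$. Both entries in (3) are then at least $\delta-\gamma T-\mu=5\mu$. Thus $b_k(x)\ge3\mu$, which proves (5). Setting $\bar\theta=\theta$ gives the last assertion of the theorem.

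*Step 3: ascent.* Let $|B(x,\theta)|\le\mu$, and let $j,\mathbf u,\vartheta$ attain the maxima in (3) and (4). If $\vartheta=0$, the second entry in (3) gives
$$K\operatorname{dist}(x,\mathcal F_{\theta_j})+\rho(\theta,\theta_j)\le\delta-\mu .$$
Then (5) applies with $\bar\theta=\theta_j$ and contradicts $B(x,\theta)\le\mu$. So $\vartheta>0$.

The input $\mathbf u$ equals a constant $u_0$ on an initial interval. For small $t>0$, use the remainder of $\mathbf u$ with final time $\vartheta-t$ as a plan from $\varphi(t;x,u_0)$. It belongs to $\mathbf U_J$ and raises both entries in (3) by at least $\gamma t$. Hence
$$B(\varphi(t;x,u_0),\theta)\ge B(x,\theta)+\gamma t.$$
As $B$ is Lipschitz, $dB(x,\theta;f(x,u_0))\ge\gamma$. ∎

### B. Role of the Individual Functions

Applied to the one-point family $\{\theta_j\}$, Theorem 2 shows that each $b_j$ is itself a CBF with rate $\gamma$ for its frozen constraint. One such function is not enough in general. Its superlevel sets are nested, so its shifts cannot serve two disjoint constraint sets.

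## V. Properties of the Synthesized CBF

### A. Completeness and Admissible Rate

The main result derives a haven from an arbitrary robust controller. Its horizon has a bound that does not depend on that controller.

**Theorem 3.** There is $c>0$, depending only on $n$, $L$ and $\mathcal D$, with the following property. Let $\varepsilon\in(0,1]$, $\gamma_0>0$ and $P<\infty$. Let $\mathcal S$ be the set of pairs that are $\varepsilon$-safe at rate $\gamma_0$ with preview $P$, and suppose that it is nonempty. Put
$$\bar\gamma:=\max\Big\{\Big(\frac1{\gamma_0}+\frac{3P}{\varepsilon}\Big)^{-1},\ \ c\,\varepsilon^n(a+\varepsilon)\Big\}. \tag{6}$$
Then there is a $(\delta,T)$-haven with $\delta=\varepsilon/3$ and $T=\delta/\bar\gamma$ such that $x\in\mathcal F_\theta$ for all $(x,\theta)\in\mathcal S$. Consequently, for every $\gamma\in(0,\bar\gamma)$, some CBF of the form (4) has rate $\gamma$ and contains $\mathcal S$ in its safe set.

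*Proof.* Set $\eta:=\varepsilon\min\{1/3,\tau\}$ and $S:=P+\delta/\gamma_0$.

*Step 1: terminal sets.* Fix a successful controller for each pair in $\mathcal S$. A *play* consists of such a pair, a schedule of rate $\gamma_0$ starting there, a disturbance bounded by $\varepsilon$, and the resulting trajectory $\mathbf y$.

Let $\mathcal W_\theta$ be the set of states $\mathbf y(t)$, over all plays and times $t$ for which the schedule equals $\theta$ on $[t,t+P]$. It is nonempty, because a schedule can move to $\theta$ and rest there. Constant schedules show that $x\in\mathcal W_\theta$ for $(x,\theta)\in\mathcal S$. Define
$$\mathcal F_\theta:=\{x\mid\operatorname{dist}(x,\mathcal W_\theta)\le\eta/2\}.$$

Fix $\theta,\theta'$ with $\rho(\theta,\theta')\le\delta$. Let $\bar{\boldsymbol\theta}$ rest at $\theta$ until time $P$, move to $\theta'$ along a shortest path at speed $\gamma_0$, and then rest. It equals $\theta'$ from time $S$ on. For $s\ge0$, let $\mathcal Y_s$ be the set of states $\mathbf y(t+s)$, over all plays and times $t$ with $\boldsymbol\theta(t+\cdot)=\bar{\boldsymbol\theta}$. These sets have three properties.

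- **(a)** $\mathcal W_\theta\subseteq\mathcal Y_0$, because $\mathbf y(t)$ does not depend on the schedule after $t+P$. Also, $\mathcal Y_s\subseteq\mathcal W_{\theta'}$ for $s\ge S$.
- **(b)** On every $\mathcal Y_s$ we have $h(\cdot,\theta')\ge\varepsilon-\delta=2\delta$.
- **(c)** Let $y\in\mathcal Y_s$, and let $w$ be a constant vector with $\|w\|\le\varepsilon$. For some input, the solution of $\dot y=f(y,u)+w$ from $y$ lies in $\mathcal Y_{s+t}$ at each time $t\ge0$. This follows by continuing the play that produced $y$ with the disturbance $w$.

*Step 2: following a play without disturbance.* Let $y\in\mathcal Y_s$ and $e_0:=x-y$ with $\|e_0\|\le\eta$. Use (c) with $w=e_0/\tau$, and apply the same input to (1) from $x$. The difference $\mathbf e=\mathbf x-\mathbf y$ satisfies
$$\|\mathbf e(t)\|\le(1-2Lt)\|e_0\|+L\int_0^t\|\mathbf e(\sigma)\|\,d\sigma,\qquad t\le\tau .$$
The function $(2-e^{Lt})\|e_0\|$ solves the corresponding equality. Grönwall's inequality therefore gives $\|\mathbf e(t)\|\le(1-Lt)\|e_0\|$ on $[0,\tau]$.

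Repeat this on successive intervals of length $\tau$. We obtain a trajectory of (1) and points $\mathbf y(t)\in\mathcal Y_{s+t}$ such that
$$\|\mathbf e(t)\|\le e^{-Lt}\|e_0\|\quad(t\ge0),\qquad \|\mathbf e(t)\|\le\eta/2\quad(t\ge\tau). \tag{7}$$
We call this trajectory a *guided run* from $(x,s)$. By (b), it satisfies $h(\cdot,\theta')\ge2\delta-\eta\ge\delta$.

*Step 3: the first term in (6).* Choose $r\in(0,\eta/2]$ with $e^{-LS}(\eta/2+r)\le\eta/2$. If $\operatorname{dist}(x,\mathcal F_\theta)<r$, then some point of $\mathcal Y_0$ is within $\eta/2+r$ of $x$. By (7) and (a), the corresponding guided run from $(x,0)$ is in $\mathcal F_{\theta'}$ at time $S$. The family is thus a $(\delta,S)$-haven, and $\delta/S$ is the first term in (6).

*Step 4: the second term.* We repeatedly exchange the guide for a nearby one that is further ahead in its play. Start from $(z_0,s_0)=(x,0)$, with $x$ as in Step 3. Given $(z_k,s_k)$, let $\Gamma_k$ be the arc traced by its guided run during $[\tau,2\tau]$, and set
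$$I_k:=\{s\mid\text{some point of }\mathcal Y_s\text{ is within }\eta\text{ of }\Gamma_k\}.$$
By (7), $s_k+2\tau\in I_k$.

If $I_k$ contains some $s\ge S$, follow the run to the corresponding point of $\Gamma_k$. A guided run of duration $\tau$ from that point and $s$ ends in $\mathcal F_{\theta'}$, and we stop.

Otherwise, choose $s_{k+1}\in I_k$ with
$$s_{k+1}>\sup I_k-\tau,$$
and follow the run to a corresponding point $z_{k+1}\in\Gamma_k$. Note that $s_{k+1}>s_k$.

Distinct arcs are more than $\eta/2$ apart. Indeed, let $l>k$ and $p\in\Gamma_l$. By (7), $p$ is within $\eta/2$ of a point of some $\mathcal Y_s$ with
$$s\ge s_l+\tau\ge s_{k+1}+\tau>\sup I_k .$$
That point is more than $\eta$ from $\Gamma_k$, so $p$ is more than $\eta/2$ from $\Gamma_k$.

Each arc lies in $\mathcal D$, is connected, and has diameter at least $a$. It therefore contains $\lfloor2a/\eta\rfloor+1\ge(a+\eta)/(2\eta)$ points with mutual distances at least $\eta/2$. A subset of $\mathcal D$ with this separation has at most $C\eta^{-n}$ points, where $C$ depends only on $n$ and $\mathcal D$. So the construction stops after at most $2C\eta^{1-n}/(a+\eta)$ arcs.

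Each arc accounts for time at most $3\tau$. The family is thus a $(\delta,T')$-haven with
$$T'=\frac{6\tau C\,\eta^{1-n}}{a+\eta},$$
and $\delta/T'\ge c\,\varepsilon^n(a+\varepsilon)$. The last assertion follows from Theorem 2. ∎

Combining the case $P=0$ with Proposition 1 gives an exact converse.

**Corollary 4.** For every pair $(x_0,\theta_0)$, the following three sets have the same supremum:

1. the rates at which the pair is $\varepsilon$-safe without preview for some $\varepsilon>0$;
2. the rates of CBFs whose safe set contains the pair;
3. the rates of those CBFs that also have the form (4).

They are nonempty if and only if the pair is $\varepsilon$-safe for some $\varepsilon>0$, some positive rate and some finite preview.

### B. Impact of Unlimited Preview

By Corollary 4, finite preview never decides whether slow variations can be handled robustly. Unlimited preview can decide it, as Proposition 8 will show. We now bound its effect.

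Let Assumption 2 hold, fix $\varepsilon\in(0,1]$, and now put $\eta:=\varepsilon\min\{\bar\eta,1/(3\kappa)\}$. Partition $\mathcal D$ into $M=O(\varepsilon^{-n})$ cells of diameter at most $\eta/4$.

For each $\theta$, define a directed graph $\mathcal G_\theta$ on the cells. There is an edge from one cell to another, possibly the same, if a trajectory of duration $\bar\tau$ leads from the first to the second with inputs in $\mathcal U_\varepsilon$ and $h(\cdot,\theta)\ge\varepsilon$. A *class* is a strongly connected component that contains an edge.

**Definition 4.** A nonempty set $\mathcal A$ of cells passes the *majority test* if, for every $\theta$, some class $\mathcal K_\theta$ of $\mathcal G_\theta$ contains more than half of $\mathcal A$.

Once $\mathcal A$ is chosen, each frozen constraint is tested separately.

**Proposition 5.** Let Assumption 2 hold and let $\mathcal A$ pass the majority test. Let $\mathcal F_\theta$ be the closed $\eta/2$-neighborhood of the cells from which $\mathcal K_\theta$ is reachable in $\mathcal G_\theta$. Then $(\mathcal F_\theta)$ is an $(\varepsilon/3,M\bar\tau)$-haven.

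*Proof.* A state within $3\eta/4$ of a cell is within $\eta$ of the start of any trajectory that defines an outgoing edge. By Assumption 2, it can be steered to within $\eta/2$ of the next cell with $h(\cdot,\theta)\ge2\varepsilon/3$. Every walk in $\mathcal G_\theta$ can be followed in this way.

Take $r=\eta/4$ and $\rho(\theta,\theta')\le\varepsilon/3$. The classes $\mathcal K_\theta$ and $\mathcal K_{\theta'}$ share a cell, since each contains a majority of $\mathcal A$. From every cell used to define $\mathcal F_\theta$, a walk in $\mathcal G_\theta$ with between $1$ and $M$ edges leads to the shared cell. Following it ends in $\mathcal F_{\theta'}$ and keeps $h(\cdot,\theta')\ge\varepsilon/3$. ∎

The test is nearly necessary, even for a controller that knows the entire future.

**Theorem 6.** Let Assumption 2 hold, put $q:=\lfloor\log_2M\rfloor+2$, and let $\gamma_0>0$ be arbitrary. Suppose that for any $q$ schedules $\boldsymbol\theta^1,\dots,\boldsymbol\theta^q$ of rate $\gamma_0$ starting at $\theta_0$, some trajectory of (1) from $x_0$ with inputs in $\mathcal U_\varepsilon$ satisfies
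$$h(\mathbf x(t),\boldsymbol\theta^i(t))\ge\varepsilon\qquad\text{for all } i \text{ and } t. \tag{8}$$
Then some set of cells passes the majority test. For every positive $\gamma<\varepsilon/(3M\bar\tau)$, there is a CBF of the form (4) with rate $\gamma$ whose safe set contains $(x_0,\theta_0)$.

*Proof.* Let $\mathcal Z$ be the set of cells reachable in $\mathcal G_{\theta_0}$ from the cell of $x_0$, including that cell. If a subset of $\mathcal Z$ passes the test, then $\mathcal K_{\theta_0}$ meets $\mathcal Z$. Hence $x_0\in\mathcal F_{\theta_0}$ in Proposition 5, and Theorem 2 finishes the proof.

Otherwise, each nonempty $\mathcal A\subseteq\mathcal Z$ has a parameter $\theta_{\mathcal A}$ for which no class contains more than half of $\mathcal A$. Call a trajectory *compliant* with given schedules if it has inputs in $\mathcal U_\varepsilon$ and satisfies (8) for them. Its *samples* are the cells it occupies at multiples of $\bar\tau$.

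*Claim.* Let $\mathcal A\subseteq\mathcal Z$ with $|\mathcal A|<2^j$. From any $j$ initial parameters there are $j$ schedules of rate $\gamma_0$, on some interval $[0,k\bar\tau]$, such that no compliant trajectory has all its samples in $\mathcal A$.

For empty $\mathcal A$, take $k=0$. This covers $j=0$, and we proceed by induction on $j$.

Move the $j$th parameter to $\theta_{\mathcal A}$, hold it there, and wait for the next sampling instant. From then on, consecutive samples of a compliant trajectory are joined by edges of $\mathcal G_{\theta_{\mathcal A}}$. Number the strongly connected components of this graph as $\mathcal K^1,\dots,\mathcal K^p$, so that no edge lowers the index.

Now run phases $i=1,\dots,p$. If $\mathcal K^i$ is a class, then $|\mathcal A\cap\mathcal K^i|<2^{j-1}$, and the other $j-1$ parameters execute the schedules given by induction for $\mathcal A\cap\mathcal K^i$. If it is not a class, all parameters rest for time $\bar\tau$.

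In either case, a compliant trajectory whose samples remain in $\mathcal A$ cannot have all its samples of phase $i$ in $\mathcal K^i$. Its index never decreases, so by induction on $i$ it exceeds $i$ at the end of phase $i$. This is impossible for $i=p$, which proves the claim.

Apply the claim to $\mathcal A=\mathcal Z$ with $j=q-1$, and hold the last parameter at $\theta_0$. Extend all schedules constantly. The last constraint keeps every sample of a compliant trajectory from $x_0$ in $\mathcal Z$. So no such trajectory exists, contrary to the hypothesis. ∎

*Remark 1.* Consider independently shifted constraints $h_i(x)\ge\lambda_i(t)$ with $\lambda_i\ge0$ and a budget $\sum_i\lambda_i\le\Lambda$. The componentwise maximum of $q$ schedules has budget $q\Lambda$ and the same rate in the maximum norm. Thus, if unlimited preview handles the budget $q\Lambda$ with the margins of Theorem 6, a CBF handles $\Lambda$ without preview. The factor $q=n\log_2(1/\varepsilon)+O(1)$ does not depend on the number of constraints.

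## VI. Implementation Remarks

As in [1], the CBF can be evaluated pointwise by open-loop optimization. Since $b_j\le\delta-2\mu$, only anchors within $\delta$ of the current parameter matter where $B\ge-\mu$. Alternatively, each $b_j$ can be computed once and reused for all schedules.

For fixed $\delta,T,r$, a union of havens is a haven. Hence there is a largest one whenever there is any. If a margin $\varepsilon$ is sought at some positive rate, Theorem 3 shows that it suffices to consider horizons $T=O(\varepsilon^{1-n}/(a+\varepsilon))$.

## VII. Examples

### A. Convex Constraints

Let the system be linear and stabilizable, let $\mathcal U$ be convex, and let $h$ be concave in $x$. Suppose that each $\theta$ has an equilibrium $x_\theta$ with input in $\mathcal U_\varepsilon$ and $h(x_\theta,\theta)\ge\varepsilon$. With $\eta$ from Section V-B, let $\mathcal F_\theta$ be the closed $\eta/2$-ball around $x_\theta$, and take $r=\eta/2$.

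If $\rho(\theta,\theta')\le\varepsilon/3$, the segment from $x_\theta$ to $x_{\theta'}$ consists of equilibria with inputs in $\mathcal U_\varepsilon$ and $h(\cdot,\theta')\ge2\varepsilon/3$. As in a reference governor [8], track points of this segment at most $\eta/2$ apart, each for time $\bar\tau$. This gives an $(\varepsilon/3,O(1/\varepsilon))$-haven, and hence a CBF with rate of order $\varepsilon^2$ in every dimension.

### B. Sharpness of the Rate Bound

Without convexity, the bound in (6) is attained even for a single shifted constraint. We use an integrator that must move forward, as in [1], but on a cylinder.

**Proposition 7.** Let $n\ge2$, $0<\varepsilon\le1/400$ and $\varepsilon\le s\le1/2$. Consider $\dot x=u$ with $x=(\psi,p)\in(\mathbb R/\mathbb Z)\times\mathbb R^{n-1}$, subject to $\dot\psi\in[s,3s]$ and $\|\dot p\|\le3s$. Take $L=1$ and $\mathcal D=(\mathbb R/\mathbb Z)\times[-1,2]^{n-1}$, so that $a=s/2$.

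There are a family $h(x,\lambda)=g(x)+\lambda$ and a pair that is $\varepsilon$-safe at some positive rate without preview. From this pair, even unlimited preview cannot guarantee $h\ge0$ at any rate above $C_n\,s\,\varepsilon^n$, where $C_n$ depends only on $n$.

*Proof.* Put $\sigma:=100\varepsilon$. Let $p_0,\dots,p_Q$ be a path along grid edges that visits each point of $\sigma\mathbb Z^{n-1}\cap[0,1]^{n-1}$ once. Then $Q-1\ge\sigma^{1-n}/2$. Let $\pi$ be its linear interpolation, with $\pi(k)=p_k$ and $\pi(\xi)=p_Q$ for $\xi\ge Q$. Considering equal, adjacent and disjoint grid edges gives
$$\|\pi(\xi)-\pi(\xi')\|>50\varepsilon\quad\text{if }\ \xi\le Q-1,\ \ |\xi-\xi'|\ge\tfrac34. \tag{9}$$

Let $\mathcal P$ be the curve $\xi\mapsto(\xi\bmod1,\pi(\xi))$, $\xi\ge0$, and let $\mathcal O$ be its final circle $\{p=p_Q\}$. Take $\Theta=[0,3\varepsilon]$ and
$$g(x):=\max\{-\varepsilon-\operatorname{dist}(x,\mathcal P),\ \varepsilon-\operatorname{dist}(x,\mathcal O)\}.$$
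Start at $x_0=(0,p_0)$ with $\lambda_0=3\varepsilon$.

A controller can cancel the disturbance and follow $\mathcal P$ with $\dot\xi=2s$. We have $h\ge\varepsilon$ on $\mathcal P$ while $\lambda\ge2\varepsilon$, and on $\mathcal O$ for all $\lambda$. So the pair is $\varepsilon$-safe at rate $2s\varepsilon/Q$.

Conversely, let $\lambda(t)=\max\{0,3\varepsilon-\gamma t\}$, and consider a trajectory with $h\ge0$. Lift its angle $\psi$ to $\mathbb R$, and put $\Delta:=\|p-\pi(\psi)\|$. The state is always within $4\varepsilon$ of a point of $\mathcal P$, whose parameter has the form $\psi+k+\zeta$ with $k\in\mathbb Z$ and $|\zeta|\le4\varepsilon$.

Suppose $\psi\le Q-1$. If $k=0$, then $\Delta\le8\varepsilon$. If $k\ne0$, then (9) gives $\Delta\ge46\varepsilon$. Since $\Delta$ is continuous and starts at zero, $\Delta\le8\varepsilon$ as long as $\psi\le Q-1$. By (9), the state is then more than $\varepsilon$ from $\mathcal O$.

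At time $3\varepsilon/\gamma$, however, it must be within $\varepsilon$ of $\mathcal O$. Therefore $9s\varepsilon/\gamma\ge Q-1$, which gives the bound. ∎

### C. Sharpness of the Logarithm

This example consists of independently pulsating discs in a tree of corridors.

**Proposition 8.** Let $D\ge8$ be an integer and $\varepsilon=3^{-D}/10$. For the planar integrator $\dot x=u$ with $\|u\|\le2$ and $\mathcal D=[-1,2]^2$, there is a constraint family with the following properties. The hypothesis of Theorem 6 holds with $\lfloor D/8\rfloor$ in place of $q$. Yet no controller with finite preview keeps $h\ge0$ at any positive rate, from any initial pair.

*Proof.* Put $\sigma:=3^{-D}$. Draw the complete ternary tree of height $D$ along edges of $\sigma\mathbb Z^2$ as follows. Place the leaves at $(i\sigma,0)$, $1\le i\le3^D$. Place each parent one step above its middle child, and join it to each child by a horizontal segment followed by one downward step. Call the resulting tree $\mathcal T$ and its set of grid vertices $\mathcal V$. Define
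$$\Theta:=\Big\{\lambda\in[0,2\sigma]^{\mathcal V}\ \Big|\ \sum_v\lambda_v\le4\sigma\Big\}$$
with the maximum norm, and
$$h(x,\lambda):=\varepsilon+\min\Big\{-\operatorname{dist}(x,\mathcal T),\ \min_{v\in\mathcal V}\big(\|x-v\|+\sigma-\lambda_v\big)\Big\}.$$

*Finite preview fails.* Call $v$ *closed* if $\lambda_v=2\sigma$. A trajectory with $h\ge0$ stays within $\sigma/10$ of $\mathcal T$ and at least $0.9\sigma$ from closed vertices. It cannot pass between branches at a closed vertex, and it cannot be near an edge whose ends are both closed.

Close one vertex $v$ and pause for the length of the preview. The branch occupied by the state is then determined, whatever the schedule does next. Close the neighbor $v'$ of $v$ in that branch. The state must now lie in a branch at $v'$ that does not contain $v$. Reopen $v$ and repeat from $v'$. The branches shrink strictly, so a violation occurs after finitely many rounds.

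*Unlimited preview succeeds.* Start at the root with $\lambda=0$. Divide time into steps whose duration $\ell$ is the total length of $\mathcal T$, and take $\gamma_0=\sigma/(2\ell)$.

Given $\lfloor D/8\rfloor$ schedules, let $\mathcal X_k$ consist of the vertices $v$ for which some schedule has $\lambda_v>\sigma$ at some time in step $k$. That schedule has $\lambda_v>\sigma/2$ at the start of the step. Hence $|\mathcal X_k|\le D$ and $\mathcal X_0=\emptyset$. Any path between vertices of $\mathcal T$ that avoids $\mathcal X_k$ satisfies (8) throughout step $k$.

Replace each subdivision vertex in $\mathcal X_k$ by an end of the tree edge that it subdivides. Lemma 10 then supplies a suitable path for each step, and each can be traversed at speed at most one. Since $\mathcal X_0=\emptyset$, the first path may start at the root. ∎

## VIII. Conclusion

Under Assumption 1, finitely many shifted predictive CBFs reach the same supremal rate of constraint variation as all robust causal controllers. Robust safety at any positive rate, with any finite preview, forces the rate bound (6), whose order is optimal. For incrementally stabilizable systems with state and input margins, unlimited preview is worth at most a logarithmic factor in the number of simultaneous constraints.

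These results do not make the synthesis efficient in high dimension. The numbers $N$ and $J$ and the Lipschitz constant of $B$ may be large, and (3) is generally nonconvex. Theorem 6 is proved only under Assumption 2, and it does not preserve the rate $\gamma_0$.

## Appendix

**Lemma 9.** For all $T,\nu>0$ there is $J$ such that every trajectory on $[0,T]$ starting in $\mathcal D$ is uniformly within $\nu$ of one with the same initial state and an input in $\mathbf U_J$.

*Proof.* These trajectories are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, finitely many of them form a $\nu'$-net, for any $\nu'>0$.

Every measurable input is an almost everywhere limit of piecewise constant inputs with values in $\mathcal U$. By dominated convergence and Grönwall's inequality, each trajectory in the net is reproduced within $\nu'$ by such an input. Let $J$ be the largest number of pieces used.

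Given any trajectory, apply the input chosen for its nearest net element, starting from the trajectory's own initial state. The error is at most $(2+e^{LT})\nu'$, which is at most $\nu$ for small $\nu'$. ∎

**Lemma 10.** Let $(\mathcal X_k)$ be a finite or infinite sequence of vertex sets of size at most $D$ in the complete ternary tree of height $D$. There are vertices $v_k$ such that, for every $k$, the path from $v_k$ to $v_{k+1}$, including its ends, avoids $\mathcal X_k$.

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Call a subtree rooted at a child of the root *full at $k$* if it contains $D$ elements of $\mathcal X_k$. Call $k$ *critical* if this happens for some subtree. The complement of that subtree is then connected and disjoint from $\mathcal X_k$.

For consecutive critical indices $k<k'$, choose one of the three subtrees that is full at neither. It contains at most $D-1$ elements of each $\mathcal X_i$ with $k<i<k'$. By induction it contains vertices $v_{k+1},\dots,v_{k'}$ that serve these indices. Proceed in the same way before the first and after the last critical index, or for the whole sequence if there is none.

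At a critical index $k$, both $v_k$ and $v_{k+1}$ lie outside the full subtree. The path between them therefore avoids $\mathcal X_k$. ∎
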